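# Validity Of Sensitivity-Based Information Fusion For Rational And Analytic Plants With Typical Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract** - *Noisy measurements of the parameters and outputs of a non-linear plant are commonly fused by least squares, and the error of the result is predicted from first-order sensitivities. We justify this practice without assuming near-linearity, convexity, or any bound on a condition number. Let the model be rational of degree $D$ in $d$ parameters. Let the true parameter be uniformly distributed in a box, and let the measurement errors be additive, independent of it, and sub-Gaussian with known covariance. Then $\tilde O(\sigma^2d^8D^2)$ measurements suffice, at fixed accuracy and confidence, where $\sigma$ is the noise level of the parameter measurements. With that many, the fusion cost has a unique global minimizer, which is computable in polynomial time and whose error is the one that sensitivity analysis predicts. The bound does not depend on the coefficients of the model, the number of outputs, or their precision. For bounded analytic models, including sigmoid networks, the degree is replaced by the logarithm of the signal-to-noise ratio. Sample covariances and errors with four moments are also covered, at a cost polynomial in the number of outputs. For Gaussian errors no estimator is appreciably more accurate, and order $\sigma^2d^2D^2$ measurements can be necessary. For worst-case parameters the problem is NP-hard.*

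**Keywords:** Information fusion, sensitivity analysis, non-linear least squares, smoothed analysis, neural networks.

## 1 Introduction

Data adjustment, as developed in reactor physics [2], combines a model with measurements of both its parameters and its outputs. It rests on two formulas derived from the linearized model: a closed-form update of the parameters, and an expression for the variance of any response computed from them. Barhen and Rao [3] interpreted the update as empirical risk minimization and gave sample size estimates for it. They stressed that the update takes polynomial time, whereas minimizing the non-linear cost is intractable in general. Their theorems take the validity of the linearization as a hypothesis. This leaves the underlying question open. For a truly non-linear plant, how many measurements make the fusion problem tractable and the predicted uncertainties correct?

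A Taylor expansion gives a poor answer. Take the model $M(\alpha)=H(\alpha_2-\alpha_1^2)$ with large $H$ and unit measurement errors. After $n$ measurements the update moves $\alpha_1$ by order $n^{-1/2}$, so the neglected term in the output has order $H/n$. It falls below the measurement error only when $n\gtrsim H^2$. Increasing $H$ is the same as improving the output sensor, so better sensors make the guarantee worse.

We show that this dependence can be removed for every rational model, and made polylogarithmic for every bounded analytic model. The price is a small exceptional set of parameter values, and the replacement of one update by polynomially many. The main result is Theorem 3.2. It is a smoothed analysis in the sense of [14], in which the model is arbitrary and only the true parameter is random.

The reason is geometric. At a typical parameter, the vector of minors of the sensitivity matrix varies slowly relative to its own length. The surface formed by the parameters and outputs together is therefore nearly flat, however distorted its parametrization may be. Flatness determines the statistical error. It also makes the minimizer analytic in the logarithm of the weight given to the outputs, in a strip of fixed width, and this yields the algorithm.

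Earlier guarantees depend on quantities that we leave unrestricted. The convergence radius in Smale's theory of Newton's method [13] is of order $1/H$ for the map $(\alpha_1,\alpha_2+H\alpha_1^2)$ at every point. The smoothed analysis in [7] perturbs the coefficients of the equations. Finite sample likelihood theory [15] assumes that the expected cost is close to a quadratic in the parameter. Polynomial-time results for non-linear inverse problems [5, 11, 18] treat infinite-dimensional parameters that are not measured directly, but require stability estimates for the model. Bates and Watts [4] and Transtrum, Machta and Sethna [16] observed in many examples that a model surface is far less curved than its parametrization, and [12] bounds the widths of such surfaces. Lemmas 3.2 and 3.3 prove a general curvature bound for the fused surface.

Some of our tools are borrowed. Lemma 3.1 is a variant, with linear dependence on the degree, of results of Kane [9] and Kelley and Meka [10] on polynomials near a random point. Predictor-corrector continuation is classical [1].

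Section 2 formulates the problem. Section 3.1 develops the geometry, Sections 3.2 and 3.3 give the method and its guarantees, and Section 3.4 gives lower bounds. Section 4 treats sigmoid networks, including outputs that the model does not fit.

## 2 Problem Formulation

The plant has a parameter $\alpha\in\mathcal A=[-A,A]^d$, where $A$ is a positive integer, and a known model $M$ with $m$ outputs. Any tolerance box around a nominal design takes this form after a change of origin and units. Put $p=d+m$ and $\Phi(\beta)=(\beta,M(\beta))$. We observe
$$z_i=(\hat\alpha_i,\hat y_i)=\Phi(\alpha)+e_i,\qquad i=1,\dots,n .$$
The errors $e_i$ are iid and independent of $\alpha$, with mean zero and covariance $C$. We know numbers $\sigma\ge\tau>0$ such that $C\succeq\tau^2I$ and the parameter block of $C$ satisfies $C_\alpha\preceq\sigma^2I$. Bars denote sample means. A *response* is a scalar function $g$ of the parameter that is fixed in advance, such as one coordinate or an unmeasured output.

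Vector norms are Euclidean and matrix norms are operator norms. A prime denotes a Jacobian, and a transpose never involves conjugation. The open ball in $\mathbb C^d$ is written $\mathcal B(\alpha,r)$, and $\mathcal A_t$ is the set of complex points within $\ell_\infty$-distance $t$ of $\mathcal A$. Constants in $O(\cdot)$ are absolute, $c$ denotes a sufficiently large absolute constant, and $0<\epsilon,\delta\le1/2$.

A pair $(Y,g)$, with $Y$ vector-valued, has *order* $D\ge2$ if it is of one of two types.

- **Type R.** Each of $Y$ and $g$ is a real polynomial map divided by a real scalar polynomial. All degrees are at most $D$, and $g$ is not constant.
- **Type A.** Both are holomorphic near $\mathcal A_3$, real at real points, and bounded in norm by $e^D$ on $\mathcal A_3$. Also $|g'|\ge e^{-D}$ on all but a fraction $\delta$ of $\mathcal A$.

We assume that $((2\sigma/\tau)\Phi,\,g)$ has order $D$. For type R this places no restriction on $\tau$ or on the coefficients.

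The fusion cost of [3] is
$$\hat R(\beta)=(\Phi(\beta)-\bar z)^T\hat C^{-1}(\Phi(\beta)-\bar z),\tag{2.1}$$
where $\hat C$ is either $C$ or the sample covariance $\frac1n\sum(z_i-\bar z)(z_i-\bar z)^T$. Costs are minimized over all real points of $\mathcal A_{1/2}$ at which the model is defined.

With $J=\Phi'(\alpha)$, linear theory predicts the parameter error $\Delta$ and the response variance $s_g^2/n$, where
$$\Sigma=(J^TC^{-1}J)^{-1},\qquad \Delta=\Sigma J^TC^{-1}\bar e,\qquad s_g^2=g'(\alpha)\,\Sigma\, g'(\alpha)^T .\tag{2.2}$$
Given $\alpha$, the vector $\Delta$ has mean zero and covariance $\Sigma/n$. Since $J\Sigma J^T\preceq C$, the predicted errors are no larger than those of the measurements, in both parameter and output space. Our aim is to compute the minimizer of (2.1) and show that it obeys (2.2). The remainder must be small relative to $s_g/\sqrt n$, which can itself be arbitrarily small.

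## 3 Sensitivity-Based Uncertainty Analysis

### 3.1 Sensitivities at a Typical Parameter

We use one classical inequality [6, Section 5.6]. There is an absolute constant $c_*$ such that, for every non-zero real polynomial $h$ of degree at most $N$ in one variable and every $t>0$,
$$\operatorname{meas}\{x\in\mathbb R:|h'(x)|>t|h(x)|\}\le c_*N/t.\tag{3.1}$$

**Lemma 3.1** *Let $f$ be a vector of real polynomials of degree at most $N$ in $d$ variables, and let $\alpha$ be uniform in a unit cube. With probability at least $1-\delta$, we have $|f|\le2|f(\alpha)|$ on $\mathcal B(\alpha,\delta/(cdN))$.*

**Proof:** Inequality (3.1) holds for vector-valued $h$ with constant $2c_*$. To see this, let $\gamma$ be a standard Gaussian vector. The variables $\gamma^Th'(x)/|h'(x)|$ and $\gamma^Th(x)/|h(x)|$ are exchangeable. So wherever $|h'|>t|h|>0$, the scalar polynomial $\gamma^Th$ satisfies the same inequality with probability at least $1/2$. Now integrate over $x$.

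We may assume that $f$ has degree exactly $N\ge1$. Let $\nabla^jf$ be the array of ordered partial derivatives of order $j$. For $1\le j\le N$ put
$$\rho_j=\frac{|\nabla^jf(\alpha)|}{|\nabla^{j-1}f(\alpha)|},\qquad \rho_{ji}=\frac{|\partial_i\nabla^{j-1}f(\alpha)|}{|\nabla^{j-1}f(\alpha)|}.$$
The vector inequality, applied on lines parallel to the $i$th axis, gives $P[\rho_{ji}>t]\le2c_*N/t$. Since $\rho_j^2=\sum_i\rho_{ji}^2$,
$$P[\rho_j>t]\le\sum_iE\min(1,\rho_{ji}^2/t^2)\le\Lambda/t,\qquad\Lambda=4c_*dN.$$
Hence $E(\sqrt{\rho_j}-t)_+\le\Lambda/t$. Let $V=\sum_jj^{-3/2}\sqrt{\rho_j}$. As $\sum j^{-3/2}<3$, convexity gives $E(V/3-t)_+\le\Lambda/t$, and so $P[V>6t]\le\Lambda/t^2$. Thus $V^2\le36\Lambda/\delta$ with probability at least $1-\delta$.

The inequality of arithmetic and geometric means gives $(\rho_1\cdots\rho_j)^{1/2j}\le\sqrt j\,V$. Therefore
$$|\nabla^jf(\alpha)|\le j!\,(eV^2)^j|f(\alpha)|.$$
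Summing the Taylor series on the ball of radius $1/(2eV^2)$ proves the lemma. □

Call $f$ *$r$-flat at $\alpha$* if it is holomorphic on $\mathcal B(\alpha,r)$ and satisfies there
$$|f(\beta)-f(\alpha)|\le|f(\alpha)|\,|\beta-\alpha|/r.$$
By the Schwarz lemma, a bound $|f|\le t|f(\alpha)|$ on $\mathcal B(\alpha,\rho)$ implies $\rho/(t+1)$-flatness.

Let $(Y,g)$ have order $D$. For $0\le w\le1$ put $F_w(\beta)=(\beta,\sqrt w\,Y(\beta))$. Let $\omega_w$ be the vector of $d\times d$ minors of $F_w'$. Append the row $g'$ to $F_1'$, and let $\psi$ be the vector of those $d\times d$ minors that use this row. Fix
$$r=c_1\delta/(d^3D),$$
where $c_1$ is a small absolute constant. Call $\alpha$ *regular* if $Y$ and $g$ are holomorphic on $\mathcal B(\alpha,r)$, and $\psi$ and every $\omega_w$ are $r$-flat at $\alpha$. For type R we also require that $Y$ be $r$-flat at $\alpha$.

**Lemma 3.2** *All but a fraction $2\delta$ of $\mathcal A$ is regular.*

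**Proof:** Let $f_j$ list the minors of $Y'$ of size at most $j$, including the empty minor $1$. Up to sign, the entries of $\omega_w$ are the minors of $Y'$, with those of size $j$ multiplied by $w^{j/2}$. Summation by parts gives
$$|\omega_w|^2=\sum_{j<d}(w^j-w^{j+1})|f_j|^2+w^d|f_d|^2,$$
and the same identity holds for increments between two points. The coefficients are non-negative, so flatness of $f_1,\dots,f_d$ implies flatness of every $\omega_w$. We work in one of the unit cubes that tile $\mathcal A$, and use Lemma 3.1 with $\delta/(d+3)$ in place of $\delta$.

For type R, let $P_0$ be the product of the two denominators. Each of $f_1,\dots,f_d,\psi,Y$ is a polynomial vector divided by $P_0^{2d}$, and all degrees are $O(dD)$. Apply Lemma 3.1 to the numerators and to $P_0^{2d}$. This gives a radius $\rho$ of order $\delta/(d^3D)$. On the ball of radius $\rho/6$, the Schwarz lemma shows that $|P_0^{2d}|$ keeps at least half its value at $\alpha$. Each quotient is then bounded by four times its norm at $\alpha$, and flatness follows.

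For type A, Cauchy's estimate bounds $\|Y'\|$ and $|g'|$ by $e^D$ on the polydisc of radius $2$ about the center of the cube. The squared moduli of all minors of a matrix $S$ sum to $\det(I+S^*S)$. Hence each $f\in\{f_1,\dots,f_d,\psi\}$ is bounded there by $e^{O(dD)}$. On the polydisc of radius $1$, the homogeneous Taylor term of degree $j$ is at most $2^{-j}e^{O(dD)}$. So a Taylor polynomial of degree $O(dD)$ approximates $f$ there to within $e^{-D}$. Lemma 3.1, applied to that polynomial, gives
$$|f|\le2|f(\alpha)|+3e^{-D}$$
on a ball of radius of order $\delta/(d^3D)$. We have $|f_j|\ge1$. Also $|\psi|\ge|g'|$, because each $\pm\partial_ig$ is an entry of $\psi$. Outside a further fraction $\delta$ of $\mathcal A$ we thus have $|f|\le5|f(\alpha)|$, and flatness follows. □

Fix a regular $\alpha$ and a weight $w$. Let $T=F_w'(\alpha)\,(F_w'(\alpha)^TF_w'(\alpha))^{-1/2}$, whose columns are an orthonormal basis of the tangent space. Put
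$$\pi_w(\beta)=T^T(F_w(\beta)-F_w(\alpha)),\qquad X=\pi_w'=T^TF_w'.$$

**Lemma 3.3** *The map $\pi_w$ has a holomorphic right inverse $\chi:\mathcal B(0,r/4)\to\mathcal B(\alpha,r/2)$, real at real points, with $\chi(0)=\alpha$ and $\|\chi'\|\le2$. It has the following properties.*

*(a) The map $G(u)=F_w(\chi(u))-F_w(\alpha)$ satisfies $\|G'(u)-T\|\le4|u|/r$. Also $|\det X(\chi(u))/\det X(\alpha)-1|\le2|u|/r$.*

*(b) Every real $\beta$ with $|F_w(\beta)-F_w(\alpha)|<r/4$ equals $\chi(\pi_w(\beta))$.*

*(c) For $w=1$, the row vector $v=g'(\alpha)X(\alpha)^{-1}$ satisfies $|(g\circ\chi)'(u)-v|\le8|v||u|/r$.*

**Proof:** Complete $T$ to a real orthogonal matrix $(T,T_\perp)$ and put $Z=T_\perp^TF_w'$. This change of basis acts isometrically on $\omega_w$ and on $\psi$. In the new basis, the entries of $\omega_w$ include $\det X$ and, by Cramer's rule, the entries of $(\det X)ZX^{-1}$ up to sign. Since $Z(\alpha)=0$, we have $|\omega_w(\alpha)|=|\det X(\alpha)|$. For $t=|\beta-\alpha|/r\le1/2$, flatness therefore gives
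$$|\det X(\beta)/\det X(\alpha)-1|\le t,\qquad\|ZX^{-1}\|\le\frac t{1-t}\le2t.\tag{3.2}$$
The first $d$ rows of $F_w'X^{-1}=T+T_\perp ZX^{-1}$ form the matrix $X^{-1}$. Thus $\|X^{-1}\|\le2$.

For $|u|<r/4$, solve $\dot\beta=X(\beta)^{-1}u$ with $\beta(0)=\alpha$. The speed is at most $2|u|$, so the solution stays in $\mathcal B(\alpha,r/2)$ up to time $1$. Its endpoint $\chi(u)$ is holomorphic in $u$ and continuous in $(w,u)$. It satisfies $\pi_w(\chi(u))=u$, and hence $\chi'=X^{-1}$. Now (a) follows from (3.2).

For (b), let the weight $s$ run over $[0,w]$. The hypothesis holds for each such $s$, so $\beta_s=\chi_s(\pi_s(\beta))$ is defined and continuous in $s$. We have $\beta_0=\beta$ and $\pi_s(\beta_s)=\pi_s(\beta)$. The set of $s$ with $\beta_s=\beta$ is closed. It is also open, since $\pi_s'(\beta)$ is invertible and the maps $\pi_{s'}$ with $s'$ near $s$ are therefore injective on a common neighborhood of $\beta$. So the set is all of $[0,w]$.

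For (c), the entries of $\psi$ that use $d-1$ rows of $X$ are those of $(\det X)g'X^{-1}$ up to sign. The other entries vanish at $\alpha$. Flatness of $\psi$ gives
$$\left|\frac{\det X}{\det X(\alpha)}\,g'X^{-1}-v\right|\le t|v|.$$
With (3.2) this yields $|g'X^{-1}-v|\le4t|v|$, and $t\le2|u|/r$ at $\chi(u)$. □

### 3.2 Uncorrelated Parameters and Outputs

We first treat costs without a cross term,
$$Q_w(\beta)=|\beta-a|^2+w|Y(\beta)-b|^2,\qquad 0<w\le1.$$
The goal is to minimize $Q_1$. Linearizing $Y$ at $\beta$ and minimizing gives the update
$$\mathcal N_w(\beta)=\beta+(I+wS^TS)^{-1}\big[a-\beta+wS^T(b-Y(\beta))\big],\qquad S=Y'(\beta).$$
The closed-form estimate of [3] corresponds to $\mathcal N_1(a)$. Our method raises the weight gradually and extrapolates between updates.

**Fusion method.** Given positive integers $K$ and $B$, put $w_j=\exp(-5K+j/(8K))$ for $0\le j\le40K^2$.

1. Set $\beta_j=a$ for $j<K$.
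2. For each $j\ge K$, form the prediction $\sum_{i=1}^K(-1)^{i+1}\binom Ki\beta_{j-i}$. Apply $\mathcal N_{w_j}$ to it $3K$ times to obtain $\beta_j$.
3. Apply $\mathcal N_1$ a further $B$ times to the last point.

Each update may be computed with an error of up to $2^{-4K-B}$.

We say that the data have *effective error at most $\eta$ at $\alpha$* if
$$|a-\alpha|\le\eta,\qquad\big|(b-Y(\alpha))^T(Y(\beta)-Y(\alpha))\big|\le\eta\,\big(|Y(\beta)-Y(\alpha)|+r\big)\tag{3.3}$$
for all $\beta\in\mathcal A_{1/2}$ at which $Y$ is defined. The second inequality holds if $|b-Y(\alpha)|\le\eta$, but it can hold for much longer error vectors too.

**Theorem 3.1** *Let $\alpha$ be regular, and let (3.3) hold with $\eta\le c_2r$, where $c_2$ is a small absolute constant. Write $F=F_1$, $\xi=(a,b)-F(\alpha)$ and $\Delta_0=(F'^TF')^{-1}F'^T\xi$, with derivatives taken at $\alpha$.*

*(i) $Q_1$ has a unique global minimizer $\tilde\alpha$, and $|F(\tilde\alpha)-F(\alpha)|=O(\eta)$.*

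*(ii) With $|v|^2=g'(F'^TF')^{-1}g'^T$,*
$$|F(\tilde\alpha)-F(\alpha)-F'\Delta_0|=O(\eta^2/r),\qquad|g(\tilde\alpha)-g(\alpha)-g'\Delta_0|=O(|v|\eta^2/r).$$

*(iii) Let $\Gamma\ge4$ bound $1/r$, $|b|$, and $|Y|$ on $\mathcal B(\alpha,r)$. If $K\ge c\ln\Gamma$, the fusion method returns a point within $2^{-B}$ of $\tilde\alpha$ after $O(K^3+B)$ updates.*

*Parts (i) and (iii) do not use the flatness of $\psi$.*

**Proof:** Fix $w$ and use the chart of Lemma 3.3. For complex $|\zeta|\le1/4$, put $V_\zeta=\operatorname{diag}(I,e^\zeta I)$ and $\xi_w=(a-\alpha,\sqrt w\,(b-Y(\alpha)))$. Define
$$h_\zeta(u)=\xi_w^TV_\zeta G(u),\qquad\mathcal E_\zeta(u)=\tfrac12G(u)^TV_\zeta G(u)-h_\zeta(u).$$
For real arguments, $2\mathcal E_\zeta(u)=Q_{we^\zeta}(\chi(u))-Q_{we^\zeta}(\alpha)$.

By (3.3) and $|G(u)|\le2|u|$, we have $|h_\zeta|\le3\eta r$ on $\mathcal B(0,r/4)$. For $|u|\le r/8$, Cauchy's estimates then give $\nabla h_\zeta=O(\eta)$, $\nabla^2h_\zeta=O(\eta/r)$ and $G''=O(1/r)$. Consequently
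$$\nabla\mathcal E_\zeta(0)=O(\eta),\qquad\nabla^2\mathcal E_\zeta(u)=T^TV_\zeta T+O\big((|u|+\eta)/r\big).\tag{3.4}$$
Here $\|T^TV_\zeta T-I\|\le e^{1/4}-1<0.3$. Choose a small absolute constant $\theta$, and then $c_2$ small compared with $\theta^2$. The map $u\mapsto u-\nabla\mathcal E_\zeta(u)$ sends the complex ball $|u|\le\theta r$ into itself and contracts it by a factor $1/2$. Its fixed point satisfies $u(\zeta)=O(\eta)$. As a uniform limit of iterates started at $0$, this point is holomorphic in $\zeta$ and real for real $\zeta$.

Now let $\zeta$ be real with $w'=we^\zeta\le1$. Suppose that $Q_{w'}(\beta)\le Q_{w'}(\alpha)$, and put $x=|F_{w'}(\beta)-F_{w'}(\alpha)|$. Expanding the squares and using (3.3) gives $x^2\le4\eta x+2\eta r$. Hence
$$|F_w(\beta)-F_w(\alpha)|\le e^{1/8}x<\theta r.$$
By Lemma 3.3(b), $\beta=\chi(u)$ for a real $u$ with $|u|<\theta r$. On this real ball $\mathcal E_\zeta$ is strictly convex by (3.4). So $\chi(u(\zeta))$ is the unique global minimizer of $Q_{w'}$. Taking $w=1$ and $\zeta=0$ proves (i).

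In that case $\nabla\mathcal E_0(0)=-T^T\xi$, and (3.4) gives $u(0)=T^T\xi+O(\eta^2/r)$. Also $F'\Delta_0=TT^T\xi$ and $g'\Delta_0=vT^T\xi$. Integrating the bounds in Lemma 3.3(a) and (c) from $0$ to $u(0)$ proves (ii).

For (iii), let $\beta^*(\lambda)$ minimize $Q_{e^\lambda}$ for $\lambda\le0$. We have shown that $\beta^*$ extends holomorphically to a disc of radius $1/4$ about each such $\lambda$, with values within distance $1$ of $\alpha$. Its $K$th derivative is therefore at most $K!\,4^K$. Its $K$th difference with step $1/(8K)$ is at most
$$K!\,4^K(8K)^{-K}\le2^{-K}.\tag{3.5}$$

Next consider the update $\mathcal N_w(\beta)=\beta-\frac12(F_w'^TF_w')^{-1}\nabla Q_w$ at its fixed point $\beta^*=\chi(u(0))$. There $F_w'=G'X$ and $\frac12\nabla^2Q_w=X^T(\nabla^2\mathcal E_0)X$. Thus
$$X\,\mathcal N_w'\,X^{-1}=I-(G'^TG')^{-1}\nabla^2\mathcal E_0=O(\eta/r),$$
and this has norm at most $1/4$. On $\mathcal B(\alpha,r/2)$ the first three derivatives of $Y$ are bounded by $\Gamma^{O(1)}$. Since $I+wS^TS\succeq I$ at real points, the second derivative of $\mathcal N_w$ is bounded there by $\Gamma^{O(1)}$ too. Put $|y|_*=|X(\beta^*)y|$. For some absolute constant $c_3\ge1$ we obtain $|y|/2\le|y|_*\le\Gamma^{c_3}|y|$, and
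$$|\mathcal N_w(\beta)-\beta^*|_*\le\tfrac12|\beta-\beta^*|_*\quad\text{whenever }|\beta-\beta^*|_*\le\Gamma^{-c_3}.\tag{3.6}$$

Take $2^K\ge4\Gamma^{2c_3}$. We show by induction that $|\beta_j-\beta^*(\ln w_j)|\le4^{-K}$. For $j<K$,
$$|\beta^*(\ln w_j)-a|\le Q_{w_j}(a)^{1/2}\le2\Gamma\sqrt{w_j}\le4^{-K}.$$
For $j\ge K$, the induction hypothesis and (3.5) bound the error of the prediction by $2^K4^{-K}+2^{-K}=2^{1-K}$. This is at most $\Gamma^{-c_3}/2$ in the norm $|\cdot|_*$, and each rounding error is at most $2^{-3K-B}/4$ in that norm. So (3.6) applies throughout. After $3K$ updates the Euclidean error is at most $2\cdot8^{-K}\le4^{-K}$. The last $B$ updates reduce it below $2^{-B}$ in the same way. □

Each update solves one linear system whose matrix is at least $I$ and has norm $\Gamma^{O(1)}$. The method therefore runs in polynomial time in the bit model whenever the model and its sensitivities can be evaluated in time polynomial in the precision.

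The next lemma keeps the number of outputs out of the sample size. Call a random vector $\xi$ *$\varsigma$-sub-Gaussian* if $Ee^{y^T\xi}\le e^{\varsigma^2|y|^2/2}$ for all real $y$. We use two published results.

- *Warren's bound* [19]: $q\ge j$ real polynomials of degree at most $N$ in $j$ variables realize at most $(4eNq/j)^j$ patterns of non-zero signs.
- *Dudley's inequality* [17, Section 8.1]: if a set $\Theta$ of unit vectors has covering numbers $\mathcal M(t)$, then with probability at least $1-\delta$,
$$\sup_{y\in\Theta}|y^T\xi|=O\Big(\varsigma\int_0^1\sqrt{\ln\mathcal M(t)}\,dt+\varsigma\sqrt{\ln(1/\delta)}\Big).$$

**Lemma 3.4** *Fix $\alpha\in\mathcal A$ at which $Y$ is defined. If $(a-\alpha,\,b-Y(\alpha))$ is $\varsigma$-sub-Gaussian, then with probability at least $1-2\delta$, (3.3) holds with $\eta^2=c\,\varsigma^2d\ln(2AdD/\delta)$.*

**Proof:** Dudley's inequality on the unit sphere of $\mathbb R^d$ gives the first part of (3.3) with probability at least $1-\delta$. For the second part put $\xi=b-Y(\alpha)$.

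Let $P$ be a real polynomial vector of degree at most $N$ in $2d$ variables, and let $\Theta$ consist of the vectors $P/|P|$. We bound its covering numbers by random separation, as in [8]. Suppose that $\Theta$ contains $\mathcal M$ points at mutual distances at least $t$. A random hyperplane through the origin separates a given pair with probability at least $t/\pi$. So some $q=2d+\lceil2\pi t^{-1}\ln\mathcal M\rceil$ hyperplanes avoid all these points and separate all pairs. By Warren's bound, $x=\mathcal M^{1/2d}$ satisfies
$$x\le4eN(2+2\pi t^{-1}\ln x).$$
Thus $\ln\mathcal M=O(d\ln(2N/t))$ for $t\le1$. Apply Dudley's inequality to the real and imaginary parts of a polynomial vector $P$ on $\mathbb C^d$. With probability at least $1-\delta'$,
$$|\xi^TP(\beta)|=O\Big(\varsigma\sqrt{d\ln(2N)+\ln(1/\delta')}\Big)\,|P(\beta)|\quad\text{for all }\beta\in\mathbb C^d.\tag{3.7}$$
For type R, apply (3.7) to the numerator of $Y(\beta)-Y(\alpha)$.

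For type A, cover $\mathcal A_{1/2}$ by the $(2A)^d$ polydiscs of radius $1$ about the centers of the unit cubes. Put $\delta'=\delta(2A)^{-d}/2$. About each center, a Taylor coefficient of $Y-Y(\alpha)$ of total degree $j$ has norm at most $2e^D2^{-j}$. The norms of the coefficients of degree above $N$ therefore sum to at most $2e^D4^d(2/3)^N$. This is below $r\delta'$ for some $N$ with $\ln N=O(\ln(2AdD/\delta))$. The Taylor remainder $\mathcal R$ then satisfies $|\mathcal R|\le r$ and $E\sup|\xi^T\mathcal R|\le\varsigma r\delta'$ on the polydisc. Use Markov's inequality for the remainder, (3.7) for the Taylor polynomial, and a union bound over the polydiscs. □

### 3.3 Correlated Parameters and Outputs

We now return to the cost (2.1), with arbitrary correlations between the errors.

**Theorem 3.2** *Let $\alpha$ be uniform on $\mathcal A$, and let $((2\sigma/\tau)\Phi,g)$ have order $D$. Assume one of the following.*

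*(a) $\hat C=C$, and $C^{-1/2}e_1$ is $\sqrt\kappa$-sub-Gaussian. Put $k=\kappa d\ln(2AdD/\delta)$.*

*(b) $\hat C$ is the sample covariance, $E|C^{-1/2}e_1|^4\le\kappa p^2$, and $n\ge c\kappa p^3/(\epsilon\delta)^2$. Put $k=p/\delta$.*

*Suppose that*
$$n\ge c\,\frac{\sigma^2k^2d^6D^2}{\epsilon^2\delta^2}.\tag{3.8}$$
*Then, with probability at least $1-5\delta$, the cost $\hat R$ has a unique global minimizer $\tilde\alpha$, and*
$$|g(\tilde\alpha)-g(\alpha)-g'(\alpha)\Delta|\le\frac{\epsilon\,s_g}{\sqrt n},\qquad\big|C^{-1/2}\big(\Phi(\tilde\alpha)-\Phi(\alpha)-J\Delta\big)\big|\le\frac\epsilon{\sqrt n}.\tag{3.9}$$
*On the same event, the fusion method computes $\tilde\alpha$ to within $2^{-B}$ in $O(K^3+B)$ updates, with*
$$K=\Big\lceil c\Big(D+\ln\frac{p\sigma(1+|\bar z|)}{\tau\delta}\Big)\Big\rceil .$$

**Proof:** Note that $\kappa\ge1$ in both cases. By Markov's inequality, with probability at least $1-\delta$,
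$$|C^{-1/2}\bar e|^2\le p/(n\delta).\tag{3.10}$$
Let $\vartheta=\|C^{-1/2}\hat CC^{-1/2}-I\|$, which is zero in case (a). In case (b), the matrix $\frac1n\sum C^{-1/2}e_ie_i^TC^{-1/2}-I$ has mean square Frobenius norm at most $\kappa p^2/n$. Outside a further event of probability $\delta$ we thus have
$$\vartheta\le\sqrt{\kappa p^2/(n\delta)}+p/(n\delta)\le2\epsilon\sqrt{\delta/(cp)}\le1/2.\tag{3.11}$$

Put $\Omega=2\sigma^2\hat C^{-1}$, so that $\sigma^2C^{-1}\preceq\Omega\preceq4\sigma^2C^{-1}$. If $z$ has parameter block $x$, then
$$z^T\Omega z\ge2\sigma^2x^T\hat C_\alpha^{-1}x\ge|x|^2.$$
Hence $\Omega=\operatorname{diag}(I,0)+L^TL$ for a matrix $L$ with $\|L\|\le2\sigma/\tau$. Set $Y=L\Phi$ and $b=L\bar z$, and let $a$ be the parameter block of $\bar z$. Then $2\sigma^2\hat R=Q_1$, and $(Y,g)$ has order $D$. The matrix $\hat C$ depends only on the errors, so $Y$ is independent of $\alpha$. Lemma 3.2, applied conditionally on the errors, shows that $\alpha$ is regular except with probability $2\delta$.

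In case (a), the vector $\xi=(a,b)-F(\alpha)$ is $\sigma\sqrt{2\kappa/n}$-sub-Gaussian, and we use Lemma 3.4. In case (b), we have $|\xi|^2=\bar e^T\Omega\bar e\le4\sigma^2p/(n\delta)$. Either way, (3.3) holds with $\eta^2=O(\sigma^2k/n)$, and the total failure probability is at most $5\delta$. By (3.8), $\eta\le c_2r$, and $\eta^2/(\sigma r)$ is at most an arbitrarily small constant times $\epsilon/\sqrt n$.

Now apply Theorem 3.1. Here $\Delta_0=(J^T\Omega J)^{-1}J^T\Omega\bar e$. The bound $\Omega\succeq\sigma^2C^{-1}$ gives $|v|\le s_g/\sigma$, and it also compares the norms in Theorem 3.1(ii) and (3.9). We obtain (3.9) with $\Delta_0$ in place of $\Delta$ and $\epsilon/2$ in place of $\epsilon$.

To compare $\Delta_0$ with $\Delta$, put $W=C^{1/2}\hat C^{-1}C^{1/2}$ and $U=C^{-1/2}J\Sigma^{1/2}$. The columns of $U$ are orthonormal, and
$$\Sigma^{-1/2}(\Delta_0-\Delta)=(U^TWU)^{-1}U^T(W-I)(I-UU^T)C^{-1/2}\bar e.$$
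By (3.10) and (3.11), this has norm at most $3\vartheta|C^{-1/2}\bar e|\le\epsilon/(2\sqrt n)$. This proves (3.9).

It remains to bound $\Gamma$. We have $|b|\le2\sigma|\bar z|/\tau$. On $\mathcal B(\alpha,r)$ we have $|Y|\le e^D$ for type A. For type R, flatness of $Y$ gives $|Y|\le2(|b|+|\xi|)$ there, and $|\xi|^2\le p$ by (3.8) and (3.10). So the stated $K$ meets the condition of Theorem 3.1(iii). □

The theorem does not say that the model is nearly linear. For the example in the introduction, the linearization error can be arbitrarily large at the sample size (3.8). The single update is then inaccurate, yet the first-order error formula remains correct for the true minimizer.

### 3.4 Lower Bounds

For Gaussian errors, $s_g^2/n$ is the Cramér–Rao bound. We show that it limits all estimators, biased or not, at the following finite sample size.

**Theorem 3.3** *In case (a) of Theorem 3.2, let the errors be Gaussian, and let (3.8) hold with $\epsilon=\delta/\sqrt k$. Let $\mathcal Z$ be a standard normal variable. For every estimator $\hat g$ and every $t>0$,*
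$$P\big[\,|\hat g-g(\alpha)|\le t\,s_g/\sqrt n\,\big]\le P[\,|\mathcal Z|\le t\,]+O(\delta).$$
*For $\hat g=g(\tilde\alpha)$ the two probabilities differ by $O(\delta)$.*

**Proof:** The last statement follows from (3.9), since $g'(\alpha)\Delta$ is $N(0,s_g^2/n)$ given $\alpha$.

Put $\varsigma^2=2\sigma^2/n$, and take $\eta^2$ to be the multiple of $\varsigma^2k$ given by Lemma 3.4. The sample size makes $\eta/r$, $\eta^2/(r\varsigma)$ and $\eta^3/(r\varsigma^2)$ all $O(\delta)$. The posterior density on $\mathcal A$ is proportional to $\exp(-Q_1/(2\varsigma^2))$. Call a parameter *good* for the data if it is regular, lies at distance at least $r$ from the boundary of $\mathcal A$, and satisfies (3.3). The true parameter is good with probability $1-O(\delta)$.

Fix data for which a good parameter $\alpha_0$ exists, and use the chart at $\alpha_0$ with $w=1$. By Theorem 3.1(i), every good $\beta$ satisfies $|F(\beta)-F(\tilde\alpha)|=O(\eta)$. By Lemma 3.3(b), all good parameters therefore lie in $\chi(\mathcal U)\subset\mathcal A$, where $\mathcal U$ is a real ball about $0$ of radius $O(\eta)$. We take the radius large enough that $N(T^T\xi,\varsigma^2I)$ gives $\mathcal U$ mass at least $1-\delta$.

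On $\mathcal U$, (3.4) gives
$$\mathcal E_0(u)=\tfrac12|u|^2-u^TT^T\xi+O(\eta^3/r),$$
and $\det X$ is constant up to a factor $1+O(\delta)$. Conditionally on $\mathcal U$, the posterior density of $u$ is thus at most $1+O(\delta)$ times the density of $N(T^T\xi,\varsigma^2I)$.

By Lemma 3.3(c), $g(\chi(u))=g(\alpha_0)+vu+O(\delta\varsigma|v|)$. Here $v\ne0$, since otherwise $g$ would be constant. Also $F'^TF'\succeq X^TX$ at real points, so at $\chi(u)$ we have
$$s_g/\sqrt n\le\varsigma|(g\circ\chi)'(u)|\le(1+O(\delta))\varsigma|v|.$$
The event in the theorem therefore confines $u$ to a slab of half-width $(t+O(\delta t+\delta))\varsigma$. The Gaussian mass of any such slab is at most $P[|\mathcal Z|\le t]+O(\delta)$, uniformly in $t$. Averaging over the data completes the proof. □

Neither the growth of the sample size with $d$ and $D$ nor the exceptional set can be avoided.

**Theorem 3.4** *(a) There is an absolute constant $\delta_0>0$ with the following property. For all integers $d\ge1$ and $D\ge2$ there are a polynomial model of degree $D$ and a linear response such that, if $\alpha$ is uniform on $[-1,1]^d$, the errors are $N(0,\operatorname{diag}(\sigma^2I,\tau^2I))$ and $n\le\sigma^2d^2D^2$, then every estimator satisfies*
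$$P[\,|\hat g-g(\alpha)|\ge1/(8dD)\,]\ge\delta_0$$
*for every $\tau$. However, $s_g\to0$ for almost every $\alpha$ as $\tau\to0$.*

*(b) Suppose that a randomized polynomial-time method, given any cubic polynomial model and polynomially many measurements with $N(0,I)$ errors, finds $\beta$ with $|M(\beta)-M(\alpha)|\le1$ with probability at least $2/3$, for every $\alpha\in[-1,1]^d$. Then $\mathrm{NP}=\mathrm{RP}$.*

**Proof:** (a) Let $g(\alpha)=\sum_i\alpha_i$, and let $M_i(\alpha)=\cos(D\arccos\alpha_i)$ for $i\le d$. The matrix $M'$ is invertible almost everywhere, so $s_g\to0$.

Let $\mathcal I$ consist of the numbers $\cos\theta$ such that $1/(2dD)\le|\theta-j\pi/D|\le1/(dD)$ for some integer $j\in[D/4,3D/4]$. Throughout these ranges and the gaps they enclose, $\sin\theta>1/4$. A coordinate lies in $\mathcal I$ with probability between $1/(24d)$ and $1/(2d)$. So with probability at least $1/48$, exactly one coordinate does.

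On that event, reflect the angle of this coordinate about $j\pi/D$. This is an involution of the event that preserves $M$ and has absolute Jacobian between $1/4$ and $4$. It changes both $\alpha$ and $g$ by an amount between $1/(4dD)$ and $2/(dD)$. The laws of the sample at the two parameters are Gaussian at Mahalanobis distance at most $2$, so their total variation distance is below $0.7$. The two probabilities of an error of at least $1/(8dD)$ thus sum to at least $0.3$. Integration over the event proves (a).

(b) Take a 3-CNF formula in $d$ variables. Let $P$ list the polynomials $x_i^2-x_i$ and, for each clause, the product of three factors $x_i$ or $1-x_i$ that vanishes at a Boolean point exactly when the clause holds. Let $m$ be the length of this list, and put $M(\beta)=100P(2^m\beta)$.

If $x$ satisfies the formula, then $\alpha=2^{-m}x$ has $M(\alpha)=0$. The sample at $\alpha$ is within total variation distance $2^{-m}\sqrt{nd}$ of pure noise, and this distance tends to zero. Run the method on pure noise, generated to the precision that it reads. With probability $2/3-o(1)$ it returns $\beta$ with $|P(2^m\beta)|\le1/100$. Each coordinate of $2^m\beta$ is then within $1/50$ of $0$ or $1$. Rounding gives a satisfying assignment, which can be checked. □

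Thus, for rational models in case (a) of Theorem 3.2, the dependence of (3.8) on $\sigma$ is optimal, and its dependence on $D$ is optimal up to a squared logarithm.

## 4 Feedforward Sigmoid Networks

Consider a network $f_\alpha$ with inputs in $[-1,1]^{d_x}$, with $\ell$ hidden layers of at most $l$ nodes, and with a linear output node. Each hidden node applies $\varphi(z)=1/(1+e^{-z})$ to $\gamma$ times an affine function of its inputs. The vector $\alpha\in[-W,W]^d$, where $W\ge1$, lists all weights and thresholds. The networks of [3] have $\ell=1$. Fix arbitrary inputs $x_1,\dots,x_m$ and put
$$M(\alpha)=(f_\alpha(x_1),\dots,f_\alpha(x_m)),\qquad U=6(1+\gamma)(1+W)(l+d_x+1).$$

**Theorem 4.1** *(a) Let $\alpha$ be uniform on $[-W,W]^d$, and let the errors be as in Theorem 3.2(a). Let $g$ be one weight, or the output at one fixed input. Then the conclusions of Theorem 3.2 hold once $n$ exceeds a fixed polynomial in $U^\ell$, $\sigma$, $\kappa$, $1/\epsilon$, $1/\delta$ and $\ln(m\sigma/\tau)$.*

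*(b) For each positive integer $B$ there is a radius $r_*$, inverse polynomial in $U^\ell$, $1/\epsilon$, $1/\delta$, $B$ and $\ln m$, such that the following holds for all $\alpha$ outside a fraction $2\delta$ of $[-W,W]^d$. From any $a$ with $|a-\alpha|\le r_*$ and any $y\in\mathbb R^m$, one can compute in polynomial time weights $\beta$ with*
$$|M(\beta)-y|\le(1+\epsilon)|M(\alpha)-y|+2^{-B}.$$

**Proof:** Put $A=\lceil WU^\ell\rceil$ and measure the weights in units of $\rho=W/A\le U^{-\ell}$. Points of $\mathcal A_3$ correspond to complex changes of at most $3\rho$ in each weight. On the strip $|\operatorname{Im}z|\le1$ we have $\operatorname{Re}e^{\pm z}>0$. Hence $|\varphi|\le1$ and $|\varphi'|=|\varphi(z)\varphi(-z)|\le1$ there.

Let $I_j$ be the largest modulus of the imaginary part of an argument of $\varphi$ in layer $j$. Then $I_1\le\rho U$, and as long as $I_j\le1$,
$$I_{j+1}\le3\rho\gamma(l+1)+\gamma lWI_j\le(\rho+I_j)U/2.$$
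By induction, $I_j\le\rho U^j\le1$ for $j\le\ell$. So every output is holomorphic near $\mathcal A_3$ and bounded there by $U$. At real weights in the box, every argument of $\varphi$ has modulus at most $U$. The derivative of an output with respect to an output weight is therefore at least $\rho e^{-U}/2$ in the new units.

The change of units replaces $\sigma$ by $\sigma/\rho$, and $\tau$ remains a valid bound. The model is thus of type A with $D=O(U+\ell\ln U+\ln(m\sigma/\tau))$, and (a) follows from Theorem 3.2.

For (b), apply Lemma 3.2 to $Y=2^BM$, with a coordinate as the response. This pair has order $O(B+\ell\ln U+\ln m)$. If $\alpha$ is regular, the vectors $\omega_w$ of $\mu M$ are flat for every $0<\mu\le2^B$. Put $\eta=c_2r$, and choose $r_*$ so that $|a-\alpha|\le\epsilon\eta/2$ in the new units.

Run the fusion method on $(\mu M,\mu y)$ for $\mu=2^B,2^{B-1},\dots$, ending with the first value below $\eta/(|y|+\sqrt m\,U)$. Discard runs that leave $\mathcal A_{1/2}$, and return the result with the smallest residual.

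Let $e_*=|M(\alpha)-y|$, and take the largest $\mu$ in the list with $\mu e_*\le\eta$. Condition (3.3) holds for this run, so it approximates the minimizer $\beta$ of its cost. Comparing this cost at $\beta$ and at $\alpha$ gives
$$|M(\beta)-y|\le e_*+\epsilon\eta/(2\mu).$$
If $\mu=2^B$, the last term is at most $2^{-B-1}$. Otherwise $2\mu e_*>\eta$, and it is at most $\epsilon e_*$. Polynomially many further bits of precision keep the numerical error below $2^{-B-1}$. □

Part (b) allows a plant that the network describes only roughly, since the discrepancy $y-M(\alpha)$ may be arbitrary. Local convergence results such as [20] assume Gaussian inputs and depend on the conditioning of the weights, although they also construct their own starting point. Here the weight measurements supply the starting point, and no such assumptions are needed.

## 5 Conclusions

For rational and bounded analytic plants with typical parameters, polynomially many measurements make the non-linear fusion cost globally solvable in polynomial time. They also make first-order uncertainty analysis accurate for any response of the same class that is fixed in advance. The computation uses only the classical update and polynomial extrapolation.

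Several questions remain. For rational models with known covariance, the exponent of $d$ in the sample size lies between $2$ and $8$, and we have not determined it. Theorems 3.2 and 3.3 assume that the model is exact and that the errors are independent of the parameter. For large model discrepancies we have proved only the residual bound of Theorem 4.1(b). Finally, the constants in the method were chosen for the proof, and its numerical performance has not been tested.
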